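\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\yex}{y^{\mathrm{extr}}}
\newcommand{\reals}{\mathbb{R}}

\title{Optimal Nonlinear Acceleration by a Change of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear acceleration recombines the iterates of a first-order method so as to minimize a residual. The main theorem of Scieur, Oyallon, d'Aspremont and Bach says that, on quadratics, this reaches the optimal rate whichever multistep method produced the iterates. Existing proofs turn the question into one of polynomial approximation and then invoke Chebyshev polynomials. We give a direct proof that needs neither approximation theory nor the spectral theorem. Successive minimal residuals are conjugate, so changing signs in a combination of them preserves its energy norm. This fact and Pythagoras' theorem give the rate in a few lines. Finite termination and the online version follow from the same conjugacy. The bound printed in the original theorem is too small by a factor between one and two. Our proof gives the correct constant, which cannot be improved.
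\end{abstract}

\section{Introduction}

On a strongly convex quadratic with minimizer $x^*\in\reals^d$ and inverse condition number $\kappa\in(0,1)$, a gradient step with the usual step size is the affine map
\begin{equation}\label{eq:g}
g(x)=G(x-x^*)+x^*,\qquad G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I.
\end{equation}
Iterating $g$ shrinks the error by a factor $1-\kappa$ per step in the worst case. Momentum improves this factor, asymptotically, to
\[
\rho\triangleq\frac{1-\sqrt\kappa}{1+\sqrt\kappa},
\]
but only when it is tuned to $\kappa$.

Anderson acceleration \cite{anderson} and its regularized form RNA \cite{rna} need no such tuning, because they compute their weights from the iterates. Scieur, Oyallon, d'Aspremont and Bach \cite[Theorem 2.3]{online} showed that, without regularization, this extrapolation attains the rate $\rho$ on top of any multistep method. They also showed that it can be run online.

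Their proof has four ingredients. The iterates are represented by polynomials whose degrees are tracked so that they form a basis. The spectral theorem reduces the rate to a scalar minimax problem. That problem is solved by Chebyshev polynomials, for which \cite{golub} is cited. Finally, the minimal polynomial of $G$ gives finite termination. The online version takes a further argument on normal equations. This suggests two questions.
\begin{enumerate}
\item Can the exact rate be read from the residuals, without approximating anything on the spectrum?
\item Do the rate, finite termination and the online version have a common cause?
\end{enumerate}

\paragraph{Contributions.} We answer both questions positively.
\begin{itemize}
\item We prove the theorem from one conjugacy relation between minimal residuals (Theorem~\ref{thm:main}). None of the four ingredients above is used. The new step is the change of signs in Proposition~\ref{prop:signs}.
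\item We deduce the online version from the same relation (Proposition~\ref{prop:online}).
\item We correct the constant. With $N=k+1$ iterates, \cite{online} states the factor $\rho^k$, which is false whenever $2\le N\le d$. We prove the factor $2\rho^k/(1+\rho^{2k})$ under the same hypotheses. Section~\ref{sec:tight} shows that it is attained, so this is the strongest valid form of the bound.
\end{itemize}
We do not revisit the regularized and perturbed bounds of \cite{online}.

\subsection{Related work}

The polynomial argument of \cite{online} is also the one used in the later papers \cite{bolla,gna}. For the plain iteration of $g$, the Chebyshev bound appears with the correct constant in \cite[Proposition 2.1]{rna}. One can instead identify Anderson acceleration with GMRES \cite{walker} and quote the textbook bound for that method, but this again rests on diagonalization and Chebyshev polynomials.

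The closest work in spirit is the direct analysis of conjugate gradients by Karimi and Vavasis \cite{karimi}; see also \cite{diak} and \cite[Theorem 5.4]{chewi}. These proofs avoid polynomials and obtain the right order of complexity but, to our knowledge, not the exact rate. For instance, \cite{karimi} bounds function values with the factor $(1+\sqrt\kappa)^{-1}$ per step, where the exact rate is $\rho^2$. Drori and Taylor \cite{drori} derive tight bounds from orthogonality relations for larger classes of convex functions.

The relations of Proposition~\ref{prop:orth} are those of the conjugate residual method \cite{stiefel}, and deducing finite termination from conjugacy goes back to \cite{hs}. Proposition~\ref{prop:hull} is the part of \cite[Proposition 2.1]{online} that we need, restated without polynomials. Comparing $u+v$ with $u-v$ for two conjugate vectors is the idea behind the Wielandt and Kantorovich inequalities \cite[Section 7.4]{horn}, which give the one-step bound. We have not found in the literature its use on the whole sequence of residuals to get the exact $k$-step bound.

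\section{Acceleration of Linear Multistep Algorithms}

Let $g$ be as in \eqref{eq:g}. Following \cite{online}, we start from $y_0=x_0$ and allow any iteration
\begin{equation}\label{eq:iter}
x_i=g(y_{i-1}),\qquad y_i=\sum_{j=1}^i\big(\alpha^{(i)}_jx_j+\gamma^{(i)}_jy_{j-1}\big),
\end{equation}
in which the coefficients of each $y_i$ sum to one and $\alpha^{(i)}_i\neq0$. We call such iterates \emph{admissible}. The coefficients may depend on the iterates. Examples are Nesterov's method and the \emph{plain iteration} $y_i=x_i$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Set $A=I-G$ and $\|v\|_A^2=v^TAv$. By \eqref{eq:g},
\begin{equation}\label{eq:norms}
\kappa\|v\|^2\le\|v\|_A^2\le\|v\|^2 .
\end{equation}

\subsection{Affine Hulls of Residuals}

The residual of a point is $r(x)=g(x)-x=(G-I)(x-x^*)$. Let
\[
r_j=r(y_j),\qquad H_j=\text{affine hull of }r_0,\dots,r_j .
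\]
Admissibility is used only through the next inclusion.

\begin{proposition}\label{prop:hull}
If $y_0,\dots,y_i$ are admissible and $i\ge1$, then $GH_{i-1}\subseteq H_i$.
\end{proposition}
\begin{proof}
The map $r$ is affine and $r(g(y))=Gr(y)$, so \eqref{eq:iter} gives
\[
r_i=\sum_{j=1}^i\big(\alpha^{(i)}_jGr_{j-1}+\gamma^{(i)}_jr_{j-1}\big).
\]
Since $\alpha^{(i)}_i\ne0$, we can solve for $Gr_{i-1}$. This writes it as an affine combination of $r_0,\dots,r_i$ and of the $Gr_j$ with $j<i-1$. The latter lie in $H_{i-1}$ by induction. Hence $Gr_0,\dots,Gr_{i-1}$ all lie in $H_i$.
\end{proof}

\subsection{Offline Extrapolation}

Fix $N=k+1\ge1$ and admissible iterates $y_0,\dots,y_k$. Let $X=[x_1,\dots,x_N]$, $Y=[y_0,\dots,y_k]$ and $R=X-Y=[r_0,\dots,r_k]$. For a mixing parameter $\beta$, the extrapolated point is
\begin{equation}\label{eq:extr}
\yex=(Y-\beta R)c,\qquad\text{where $c$ minimizes $\|Rc\|$ subject to $\mathbf 1^Tc=1$.}
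\end{equation}
This is the method called RNA with $\lambda=0$, or CNA with $\tau=\infty$, in \cite{online}. If there are several minimizers, any of them may be used.

Let $s_j$ be the point of $H_j$ closest to the origin. Then $s_0=r_0$, the norms $\|s_j\|$ are nonincreasing, and $r(Yc)=Rc=s_k$. Therefore
\begin{equation}\label{eq:res}
r(\yex)=\big(I-\beta(G-I)\big)s_k .
\end{equation}

\begin{proposition}\label{prop:orth}
For $1\le j\le k$,
\[
s_j^Th=\|s_j\|^2\quad\text{for all }h\in H_j,\qquad\qquad s_j^TAh=0\quad\text{for all }h\in H_{j-1}.
\]
\end{proposition}
\begin{proof}
The first relation is the optimality condition for $s_j$. If $h\in H_{j-1}$, then both $h$ and $Gh$ lie in $H_j$, so $s_j^T(h-Gh)=0$.
\end{proof}

We use these relations in three forms.
\begin{itemize}
\item[(O)] \emph{The vectors $s_0-s_1,\ \dots,\ s_{k-1}-s_k,\ s_k$ are pairwise orthogonal.} Indeed, by the first relation, $s_i-s_{i+1}$ is orthogonal to every $s_j$ with $j>i$.
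\item[(C)] \emph{The vectors $s_0,\dots,s_k$ are conjugate}, that is, $s_j^TAs_i=0$ for $i<j$. Take $h=s_i$.
\item[(S)] \emph{If $s_j\in H_{j-1}$, then $s_j=0$.} Take $h=s_j$.
\end{itemize}

\subsection{Change of Signs}

By (C), the $A$-norm of a combination of the $s_j$ does not depend on the signs of its coefficients. Its Euclidean norm does, and (O) tells us how. The rate follows by comparing the two norms through \eqref{eq:norms}.

\begin{proposition}\label{prop:signs}
We have $\ (\rho^{-k}+\rho^{k})\,\|s_k\|\le2\,\|s_0\|$.
\end{proposition}
\begin{proof}
We may assume $k\ge1$. For real $z\neq0$, set
\begin{equation}\label{eq:F1}
F(z)=\sum_{j=0}^{k-1}(z^{-j}-z^{j+1})(s_j-s_{j+1})+\frac{1+z}{2}\,(z^{-k}-z^k)\,s_k .
\end{equation}
Collecting the coefficient of each $s_j$ gives
\begin{equation}\label{eq:F2}
F(z)=(1-z)\Big[s_0+\sum_{j=1}^{k-1}(z^{-j}+z^j)\,s_j+\frac{z^{-k}+z^k}{2}\,s_k\Big].
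\end{equation}
Replacing $z$ by $-z$ only changes signs inside the bracket, so by (C) the bracket keeps its $A$-norm. Since $(1-\rho)^2=\kappa(1+\rho)^2$, we get from \eqref{eq:norms}
\[
\kappa\|F(\rho)\|^2\le\|F(\rho)\|_A^2=\kappa\|F(-\rho)\|_A^2\le\kappa\|F(-\rho)\|^2 .
\]
By (O), the terms of \eqref{eq:F1} are orthogonal, and $\|s_j-s_{j+1}\|^2=\|s_j\|^2-\|s_{j+1}\|^2$. Expand both Euclidean norms by Pythagoras' theorem. The even powers of $\rho$ cancel, leaving
\begin{align*}
0\le\|F(-\rho)\|^2-\|F(\rho)\|^2
&=4\rho\sum_{j=0}^{k-1}\|s_j-s_{j+1}\|^2-\rho\,(\rho^{-k}-\rho^k)^2\|s_k\|^2\\
&=4\rho\,\|s_0\|^2-\rho\,(\rho^{-k}+\rho^k)^2\|s_k\|^2 .\qedhere
\end{align*}
\end{proof}

The weights in \eqref{eq:F1} work because the cross term of $(z^{-j}-z^{j+1})^2$ is $-2z$ for every $j$, which makes the sum telescope. The numbers $(\rho^{-j}+\rho^j)/2$ are values of Chebyshev polynomials, as is to be expected when the constant is exact, but no property of those polynomials was used.

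\subsection{Optimal Rate of Convergence}

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$. We need it only to state the result in the form of \cite[Theorem 2.3]{online}.

\begin{theorem}\label{thm:main}
Let $g$ satisfy \eqref{eq:g}, and let $\yex$ be computed by \eqref{eq:extr} from $N=k+1$ admissible iterates. Then
\[
\|r(\yex)\|\le\|I-\beta(G-I)\|\;m_k,\qquad\text{where}\quad m_k\triangleq\min_{p\in\mathcal P_k}\|p(G)\,r(x_0)\| .
\]
Moreover,
\[
m_k\le\frac{2\rho^k}{1+\rho^{2k}}\,\|r(x_0)\|,\qquad\text{and}\qquad m_k=0\ \text{ if }N>d .
\]
\end{theorem}
\begin{proof}
The vectors $p(G)r_0$ with $p\in\mathcal P_k$ are the affine combinations of $r_0,Gr_0,\dots,G^kr_0$. They lie in $H_k$ by Proposition~\ref{prop:hull}. Hence $\|s_k\|\le m_k$, and \eqref{eq:res} gives the first bound.

The number $m_k$ does not depend on the coefficients in \eqref{eq:iter}, so we may estimate it using the plain iteration. There $r_j=G^jr_0$, so $m_k=\|s_k\|$, and Proposition~\ref{prop:signs} is the second bound. If $m_k\ne0$, then $s_0,\dots,s_k$ are nonzero and conjugate. They are thus linearly independent, which forces $N\le d$.
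\end{proof}

In \cite{online} the minimum is taken over polynomials of degree exactly $k$. This gives the same value. If $m_k=0$, multiply a minimizer by a power of the variable. If $m_k\neq0$, then (S), applied to the plain iteration, rules out minimizers of lower degree.

\subsection{Online Extrapolation}

In the online scheme, $x_i=g(y_{i-1})$ and $y_i$ is the point \eqref{eq:extr} computed from $y_0,\dots,y_{i-1}$. The only issue is admissibility, which is the subject of \cite[Proposition A.1]{online}. It is settled by (S).

\begin{proposition}\label{prop:online}
If $\beta\ne0$, then for every $N\geq1$ the online iterate $y_N$ satisfies the bounds on $\yex$ in Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Each $y_i$ has the form \eqref{eq:iter}, with coefficients summing to one and $\alpha_i^{(i)}=-\beta c_i$, where $c_i$ is the last weight computed at step $i$. If $c_i\neq0$ for all $i<N$, the theorem applies.

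Otherwise, let $i<N$ be the first index with $c_i=0$. Then $i\ge2$ because $c_1=1$. The iterates $y_0,\dots,y_{i-1}$ are admissible and $s_{i-1}\in H_{i-2}$, so $s_{i-1}=0$ by (S). Hence $s_{N-1}=0$. Identity \eqref{eq:res}, which does not use admissibility, gives $r(y_N)=0$.
\end{proof}

\section{Tightness of the Constant}\label{sec:tight}

This section is not part of the proof. It shows that the change we made to the printed constant is necessary. Sharpness of the Chebyshev bound is classical \cite{meinardus,greenbaum}, and we include a short verification.

\begin{proposition}
For every $\kappa\in(0,1)$ and $2\le N=k+1\le d$, there are $G$ satisfying \eqref{eq:g} and $x_0\neq x^*$ such that
\[
m_k=\frac{2\rho^k}{1+\rho^{2k}}\,\|r_0\|>\rho^k\|r_0\| .
\]
\end{proposition}
\begin{proof}
Since $A$ is invertible, we may prescribe $r_0$ instead of $x_0$. Padding with zeros, we may assume $d=k+1$. Identify $\reals^d$ isometrically with the even functions in $\ell^2(\mathbb Z/2k\mathbb Z)$, and let
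\[
(Gf)(j)=\tfrac{1-\kappa}{4}\big(f(j-1)+2f(j)+f(j+1)\big).
\]
This operator satisfies \eqref{eq:g}, because translations are isometries. Let $\delta_0,\delta_k$ be the indicator functions of $0$ and $k$, and put $r_0=A^{-1/2}\delta_0$ and $q=A^{-1/2}\delta_k$. Translation by $k$ commutes with $A$ and exchanges $\delta_0$ and $\delta_k$, so $\|q\|=\|r_0\|$.

Let $f(j)=\rho^j+\rho^{-j}$ for $|j|\le k$. Since $(1-\kappa)(\rho^{-1}+2+\rho)=4$, the function $Af$ vanishes for $|j|<k$. So $A^{-1}\delta_k$ is a multiple of $f$, and
\[
\frac{q^Tr_0}{\|q\|\,\|r_0\|}=\frac{\delta_0^TA^{-1}\delta_k}{\delta_k^TA^{-1}\delta_k}=\frac{f(0)}{f(k)}=\frac{2\rho^k}{1+\rho^{2k}} .
\]
For $0\le j<k$ we have $q^T(G^j-G^{j+1})r_0=\delta_k^TG^j\delta_0=0$, as $G^j\delta_0$ is supported within distance $j$ of $0$. Thus $q^Tp(G)r_0=q^Tr_0$ for all $p\in\mathcal P_k$. The Cauchy--Schwarz inequality gives $m_k\ge q^Tr_0/\|q\|$, which matches the upper bound of Theorem~\ref{thm:main}.
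\end{proof}

The prefactor $\|I-\beta(G-I)\|$ does not absorb the difference, whatever $\beta$ is. Take $N=d=2$ and $\kappa=4/9$, so that $\rho=1/5$. With $G=\operatorname{diag}(0,5/9)$ and $r_0=(2,3)$, we find $s_1=\frac5{13}(-2,3)$. The matrix $B=I-\beta(G-I)$ is diagonal and nonzero, so
\[
\|r(\yex)\|=\|Bs_1\|\ge\tfrac{10}{13}\,\|B\|>\tfrac{\sqrt{13}}{5}\,\|B\|=\|B\|\,\rho\,\|r_0\| .
\]

\begin{thebibliography}{99}

\bibitem{anderson} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12(4):547--560, 1965.

\bibitem{bolla} R.~Bollapragada, D.~Scieur and A.~d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. arXiv:1810.04539, 2018.

\bibitem{chewi} S.~Chewi. Lectures on optimization. arXiv:2605.07006, 2026.

\bibitem{diak} J.~Diakonikolas and L.~Orecchia. Conjugate gradients and accelerated methods unified: the approximate duality gap view. arXiv:1907.00289, 2019.

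\bibitem{drori} Y.~Drori and A.~B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. arXiv:1803.05676, 2018.

\bibitem{golub} G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math.}, 3:147--168, 1961.

\bibitem{greenbaum} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.

\bibitem{hs} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem{karimi} S.~Karimi and S.~Vavasis. A unified convergence bound for conjugate gradient and accelerated gradient. arXiv:1605.00320, 2016.

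\bibitem{meinardus} G.~Meinardus. \"Uber eine Verallgemeinerung einer Ungleichung von L.~V. Kantorowitsch. \emph{Numer. Math.}, 5:14--23, 1963.

\bibitem{gna} D.~Scieur. Generalized framework for nonlinear acceleration. arXiv:1903.08764, 2019.

\bibitem{rna} D.~Scieur, A.~d'Aspremont and F.~Bach. Regularized nonlinear acceleration. arXiv:1606.04133, 2016.

\bibitem{online} D.~Scieur, E.~Oyallon, A.~d'Aspremont and F.~Bach. Online regularized nonlinear acceleration. arXiv:1805.09639, 2018.

\bibitem{stiefel} E.~Stiefel. Relaxationsmethoden bester Strategie zur L\"osung linearer Gleichungssysteme. \emph{Comment. Math. Helv.}, 29:157--179, 1955.

\bibitem{walker} H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point iterations. \emph{SIAM J. Numer. Anal.}, 49(4):1715--1735, 2011.

\end{thebibliography}

\end{document}
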